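# Learning a sparse VAR(1) network from few stationary snapshots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We reconstruct the interaction matrix of a VAR(1) process on $n$ nodes from independent samples of its stationary distribution, called snapshots. The unknown graph has self-loops and bounded degree, and may contain cycles and reciprocal edges. We assume independent weights with bounded densities, uniformly stable dynamics, and sub-Gaussian noise with independent coordinates whose unknown variances are bounded above and below. A polynomial-time estimator based on the sample covariance then needs only $O(\log n)$ snapshots. At any node far downstream of every small source, it finds the exact parent set with probability $1-\eta$, and estimates the incoming weights up to sign at the parametric rate. For large strongly connected graphs whose edges have covariances bounded away from zero, polynomially many snapshots recover the whole graph. The first task requires order $\log n$ snapshots. The second requires a power of $n$, even in a family where a time series of length $O(\log n)$ suffices. The constants in the upper bounds come from compactness and are not explicit.

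## 1 Introduction

**VAR(1) model.** Let $X_t=\Lambda^TX_{t-1}+\epsilon_t$ in $\mathbb R^n$, where the errors are i.i.d., centered, and have diagonal covariance $\Omega=\operatorname{diag}(\omega_i)$. The entry $\lambda_{ij}$ is the weight of the edge $i\to j$ in a directed graph $G$. When $\Lambda$ is stable, the stationary covariance $\Sigma=(\sigma_{ij})$ is

$$\Sigma=\Lambda^T\Sigma\Lambda+\Omega=\sum_{t\ge0}(\Lambda^t)^T\Omega\Lambda^t. \tag{1}$$

**Problem statement.** We observe $N$ independent snapshots and know neither $G$, $\Lambda$ nor $\Omega$. How large must $N$ be to reconstruct the network? The noise may be Gaussian, in which case $\Sigma$ contains all the information. Since $\Lambda$ and $-\Lambda$ give the same $\Sigma$, a sign ambiguity is unavoidable.

**Motivation.** Liu [13] raised this reconstruction problem for ecological surveys that visit many sites once, and took the first step of assuming $\Sigma$ known. Such a survey may have fewer sites than species. Generic identifiability alone says nothing about that regime, because the precision required of $\Sigma$ could deteriorate rapidly with $n$.

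**Related work.** For $\Omega=\omega I$, Liu [13] distinguishes graphs through their *maximal classes*, the sets of nodes reachable from each source component. That paper also computes the model dimension when there are no reciprocal edges. Its criteria do not separate strongly connected graphs with reciprocal edges.

Young, Yeung and Raftery [19] obtain identifiability and consistency with known noise and a prescribed sparsity pattern. Huang and Schneider [12] use snapshots to supplement a time series. Recke et al. [15] use higher cumulants of non-Gaussian noise. For known graphs with self-loops and no isolated nodes, they prove generic identifiability in the acyclic case and local identifiability in general.

In continuous time the covariance equation is linear in the drift. Identifiability is studied there for simple graphs [6], unknown acyclic graphs [1], and certain graphs with reciprocal edges [10]. The closest finite-sample result we know is that of Dettling, Drton and Kolar [5], also in continuous time. Their guarantee asks for at least order $n\log n$ snapshots and an irrepresentability condition that can fail on a directed cycle. With time series, logarithmic sample sizes are known to suffice [11].

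**Our contribution.** All results concern bounded-degree graphs with random weights, uniformly stable dynamics and independent noise, as specified in Assumption 1.

1. **Logarithmically many snapshots reveal most of the network.** If $G$ has $o(n)$ maximal classes, then $O(\log n)$ snapshots recover any prescribed fraction below one of the parent sets, in expectation. No prior knowledge of the edges is used.
2. **Polynomially many snapshots reveal all of it.** This holds for large strongly connected graphs whose edge covariances are bounded away from zero.
3. **Both types of growth are necessary.** In particular, exact recovery is much more expensive from snapshots than from a time series.

Several general ideas are borrowed. Random weights follow smoothed analysis [16], local limits come from [2], and correlation screening followed by local search appears in [3]. Reducing real equations by a valuation is the device of [14]. The statistical role of nearly degenerate parameters is emphasized in [17].

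**Outline.** Section 2 states the results. Section 3 develops algebraic tools on acyclic subgraphs. Section 4 uses them to prove uniqueness on infinite graphs. Section 5 derives the finite-sample theorems, and Section 6 gives ecological examples. Three proofs are deferred to the appendices.

## 2 Learning the VAR(1) model in a stationary setting

### 2.1 Problem settings

The sets $\operatorname{pa}(k)$, $\operatorname{An}(k)$ and $\operatorname{De}(k)$ of parents, ancestors and descendants all contain $k$. Let $S_t(k)$ be the set of nodes with a directed path of length at most $t$ to $k$. Distances and balls ignore edge directions.

Write $a\sim b$ if $a$ and $b$ have a common ancestor. In a finite graph, this means that they share a maximal class. They are joined by an *$r$-trek* if $S_r(a)\cap S_r(b)\ne\emptyset$. Unmarked norms are Euclidean or operator norms.

**Assumption 1.** The constants $d\ge2$, $K\ge1$ and $\rho\in(0,1)$ are known, and:

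1. Every node has a self-loop, at most $d$ parents and at most $d$ children.
2. The weights of the edges, including loops, are independent and have densities bounded by $K$.
3. Almost surely, $\|\Lambda^t\|\le K\rho^t$ for all $t\ge0$.
4. The noise is independent of $\Lambda$. Its coordinates are independent, have sub-Gaussian norm at most $K$, and have variances $\omega_i\in[1/K,K]$.

The laws of the weights may differ and are unknown. For example, take any matrix supported on $G$ that satisfies condition 3, and perturb its weights independently and uniformly in a small fixed interval. After adjusting $K$ and $\rho$, conditions 2 and 3 hold. Probabilities below refer to both the weights and the snapshots.

By (1), two nodes that are not joined by an $r$-trek satisfy

$$|\sigma_{ab}|\le K^3\rho^{2r}/(1-\rho^2). \tag{2}$$

**Definition 1.** A node $j$ is *$R$-deep* if every node of $S_R(j)$ has at least $R$ ancestors.

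In a strongly connected graph with $n\ge R$, all nodes are $R$-deep. In general, choose one representative of each source component. A node that is not $R$-deep is reached from a representative within $2R$ steps. Hence there are at most $d^{2R}|\mathfrak{MC}|$ such nodes, where $\mathfrak{MC}$ is the set of maximal classes.

### 2.2 Local limits and generic weights

A *pointed network* is a triple $(G,j,\Omega)$, where $G$ is connected, finite or countable, and obeys the degree and variance bounds above. A sequence *converges locally* if each ball around $j$ eventually agrees with that of the limit and the variances converge. By a diagonal argument, every sequence has a convergent subsequence.

Along a further subsequence, the law of each weight converges. Quantile coupling makes the weights converge almost surely, and the limit satisfies conditions 2 and 3. The series (1) converges uniformly, so the covariances converge too.

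Equation (1) also defines each $\sigma_{ab}$ as a formal power series in the weights. Put $\mathbb K=\mathbb Q(\omega_i:i\in G)$, and let $\mathcal A$ be the $\mathbb K$-algebra generated by the weights and these series. It is a countable integral domain. A real matrix $\Lambda$ with geometrically decaying powers is *generic* if no nonzero element of $\mathcal A$ vanishes at $\Lambda$.

**Lemma 1.** Consider a compact family of pointed networks that share a labelled ball. Let $f$ be a real polynomial in the weights and covariances of that ball. Suppose that $f$ is a nonzero power series in every member of the family. Then there are $C,\alpha>0$ such that, uniformly under Assumption 1,

$$\mathbb P(|f|<t)\le Ct^\alpha\qquad(t>0).$$

See Appendix A for the proof. Applying the lemma to a single network shows that $\Lambda$ is almost surely generic. For generic $\Lambda$, equation (1) gives $\sigma_{ab}\ne0$ exactly when $a\sim b$, as in [13, Theorem 2].

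### 2.3 Main results

**Theorem 1.** For every $\eta>0$ there are constants $R,C$, depending only on $d,K,\rho,\eta$, and an estimator $\widehat\Lambda$ using $O(Nn^2)$ arithmetic operations, with the following property. Suppose that Assumption 1 holds and $N\ge C\log n$. Then every $R$-deep node $j$ satisfies, with probability at least $1-\eta$,

$$\operatorname{supp}(\widehat\Lambda e_j)=\operatorname{pa}(j),\qquad
\min_{\pm}\|\widehat\Lambda e_j\mp\Lambda e_j\|\le C/\sqrt N.$$

Consequently, the expected number of nodes at which this fails is at most $\eta n+d^{2R}|\mathfrak{MC}|$.

The theorem leaves one sign per column. These signs are determined if the loops are known to be positive.

**Theorem 2.** For all $\eta,\tau>0$ there are a constant $C=C(d,K,\rho,\eta,\tau)$ and a polynomial-time estimator with the following property. Suppose that Assumption 1 holds, $G$ is strongly connected, and almost surely $|\sigma_{ij}|\ge\tau$ on every edge. If $n\ge C$ and $N\ge n^C$, then with probability at least $1-\eta$, the graph of $\widehat\Lambda$ is exactly $G$ and

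$$\min_\pm\|\widehat\Lambda\mp\Lambda\|_{\max}\le1/n.$$

The covariance condition holds, for instance, when the weights are positive and bounded below, since then $\sigma_{ij}\ge\omega_i\lambda_{ii}\lambda_{ij}$.

**Theorem 3.** There are fixed $d,K,\rho,\tau$ for which the following bounds hold among the models of Theorem 2, even with known standard Gaussian noise.

(a) For large $n$, an estimator that finds each parent set with probability at least $3/4$ in every such model needs $N\ge\frac15\log n$.

(b) Let $n\to\infty$ through multiples of four, with $N\le n^{1/9}$. There is a family of such models on which every estimator has worst-case probability at most $1/2+o(1)$ of recovering $G$. A stationary time series of length $O(\log n)$ recovers $G$ throughout this family with probability tending to one.

## 3 Covariance structure of acyclic subgraphs

In Sections 3 and 4, $G$ is finite or countable and $\Lambda$ is generic.

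### 3.1 Reduction to a subgraph

Let $\mathcal P$ be a finite subgraph that contains the loops at its nodes and is otherwise acyclic. For $0\ne f\in\mathcal A$, let $\nu(f)$ be the least degree of a monomial of $f$ in the weights outside $\mathcal P$. This is a valuation.

Genericity embeds $\mathcal A$ in $\mathbb R$. A valuation extends to every larger field [8, Section 3.1], so we extend $\nu$ to $\mathbb R$. A number $x$ is *integral* if $\nu(x)\ge0$, and then $\bar x$ denotes its residue. Let $\Bbbk$ be an algebraic closure of the residue field.

The weights outside $\mathcal P$ reduce to zero. Those inside remain algebraically independent over $\mathbb K$. We keep their names, write $\lambda_a=\lambda_{aa}$, and call their matrix $\Gamma$.

All covariances are integral. On $\mathcal P$, their reductions form the unique solution of $\bar\Sigma=\Gamma^T\bar\Sigma\Gamma+\Omega$. Put $\langle x,y\rangle=x^T\bar\Sigma y$. Then

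$$\langle x,y\rangle=\langle\Gamma x,\Gamma y\rangle
\quad\text{if }\operatorname{supp}x\cap\operatorname{supp}y=\emptyset. \tag{3}$$

For the rest of this section, graphical notions refer to $\mathcal P$. Fix a topological order. The *last node* of a nonzero vector is the last node of its support.

Let $u_a$ be the eigenvector of $\Gamma$ with eigenvalue $\lambda_a$ and $a$th coordinate one. It is supported on $\operatorname{An}(a)$. In the expansion $x=\sum_a\hat x(a)u_a$, only ancestors of the support occur, and the last node has a nonzero coefficient. The identity $\bar\Sigma u_a=\lambda_a\Gamma^T\bar\Sigma u_a+\Omega u_a$ gives

$$\langle u_a,e_b\rangle=\frac{\lambda_a}{1-\lambda_a\lambda_b}\sum_{i\ne b}\lambda_{ib}\langle u_a,e_i\rangle
\qquad(b\notin\operatorname{An}(a)). \tag{4}$$

**Lemma 2.** (a) If $a\sim b$ in $\mathcal P$, then $\bar\sigma_{ab}\ne0$ and $\langle u_a,e_b\rangle\ne0$.

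(b) Let $W,T$ be disjoint sets with $|T|\ge|W|$, and suppose that $v\sim l$ in $\mathcal P$ for all $v\in W$, $l\in T$. For every $r\ge0$, the matrix $(\langle e_v,\Gamma^re_l\rangle)_{v\in W,l\in T}$ has full row rank. So does the real matrix $(\Sigma\Lambda^r)_{W,T}$.

*Proof.* (a) Both quantities are rational functions of the weights. Evaluate them at small positive weights, with $\lambda_a$ the strictly largest loop. Then $u_a$ is positive on $\operatorname{An}(a)$. Both quantities are positive, by (1) and the formula $\bar\Sigma u_a=\sum_t(\lambda_a\Gamma^T)^t\Omega u_a$.

(b) We may take $|T|=|W|$ and use induction. Expand the determinant along the row or column of the last node $b$ of $W\cup T$. The result is $\langle y,\Gamma^se_b\rangle$, with $s\in\{0,r\}$. The vector $y$ is nonzero by induction and does not involve $\lambda_b$. Its last node $a$ belongs to the set not containing $b$, so $a\sim b$.

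The vector $\Gamma^se_b-\lambda_b^se_b$ is supported before $b$ and is polynomial in $\lambda_b$. By (4) and part (a), the determinant has a pole at $\lambda_b=1/\lambda_a$, so it is nonzero. The real determinant has this nonzero reduction. ∎

### 3.2 Hourglasses

**Definition 2.** An *hourglass with centre $o$* starts from a tree directed towards $o$. Further nodes are then added one at a time, each with one parent among the existing nodes. Every node also carries its loop.

The descendants of $o$ form a tree $Q$ directed away from $o$. Every node of the hourglass has a common ancestor with every node of $Q$. We choose the topological order to list the nodes outside $Q$ first, followed by $Q$ in order of depth.

Fix the constants

$$D=2d,\quad h=2D^2,\quad q=Dh,\quad m=Dd^{q+3}+q+3,\quad m'=(2D+1)(m+2D)+1.$$

**Lemma 3.** In an hourglass, let $T_1,T_2$ be two families of $m'$ nonzero pairs of vectors $(p_t,p'_t)$ over $\Bbbk$. Suppose that each pair has joint support of size at most $D$, and that all these supports are at mutual distance greater than $2q$. Suppose also that the supports in $T_2$ lie in $Q$ at depth at least $h$, and that

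$$\langle p_l,p_k\rangle=\langle p'_l,p'_k\rangle\qquad(l\in T_1,\ k\in T_2).$$

Then the vectors $p'_t$ are not all zero. Moreover, there are polynomials $A,A'$ of degree at most $q$, not both zero, such that $A(\Gamma)p_l=A'(\Gamma)p'_l$ for at least $m$ members of one family.

See Appendix B for the proof. The next lemma allows us to divide such a relation by $A$.

**Lemma 4.** In an hourglass, let $A,A'$ have degree at most $q+3$ and not both be zero. Suppose that $A(\Gamma)x_l=A'(\Gamma)e_l$ for more than $q+3$ nodes $l$. Let $N_l$ consist of the nodes within distance $q+3$ of $\{l\}\cup\operatorname{supp}x_l$. Suppose that the $N_l$ are disjoint and that each $l$ has an ancestor outside $N_l$.

Then $B=A'/A$ is a polynomial, and $x_l=B(\Gamma)e_l$ with at most $q+3$ exceptions.

*Proof.* If $A=0$, then every $\lambda_l$ is a root of $A'$, which is impossible. Discard the at most $q+3$ indices for which a loop in $N_l$ is a root of $A$, and fix a remaining $l$.

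For any divisor $F$ of $A$, the map $F(\Gamma)$ is injective on vectors supported in $N_l$, as their last coordinates show. We may therefore cancel common factors and assume that $A,A'$ are coprime.

Suppose that $A(\zeta)=0$. Dividing $A$ and $A'-A'(\zeta)$ by $z-\zeta$ gives a vector $v$, supported in $N_l$, with

$$(\Gamma-\zeta I)v=A'(\zeta)e_l\ne0.$$

A support node of $v$ with no proper descendant in the support must be $l$. Thus $v_l\ne0$ and $v$ is supported on $\operatorname{An}(l)$.

Each proper ancestor $i$ of $l$ has exactly one child $i'\ne i$ in $\operatorname{An}(l)$, and $(\lambda_i-\zeta)v_i=-\lambda_{ii'}v_{i'}$. By induction, $v$ is nonzero at every ancestor of $l$, a contradiction. Hence $A$ is constant after cancellation. ∎

## 4 Maximal classes and uniqueness

In this section, except in Lemma 7, we assume that **every ancestor of $j$ has infinitely many ancestors**. This is the local limit of being $R$-deep as $R\to\infty$.

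**Definition 3.** A family of real vectors $x_k=(x_{ik})_i$, $k\in\operatorname{An}(j)$, is a *candidate* if:

- each support has at most $d$ nodes, and each node lies in at most $d$ supports;
- whenever $x_{ik}\ne0$ and $u\sim i$, we also have $u\sim k$.

In a finite graph, the second condition says that a child belongs to every maximal class of its parent. Liu [13] uses this restriction to prune possible edges. The true columns $\Lambda e_k$ form a candidate.

### 4.1 A finite system of equations

Given a candidate, call $P_k=\operatorname{supp}x_k\cup\operatorname{pa}(k)$ the *cluster* of $k$. It has at most $D$ nodes. Put $\Delta=10q$.

**Lemma 5.** Let $i\in P_j$. There are an hourglass $\mathcal P\subseteq G$ with centre $o$, and disjoint subsets $T_0=\{o,o'\}$, $T_1$, $T_2$ of $\operatorname{An}(j)$, with $|T_1|=|T_2|=2m'$, such that:

(a) The hourglass contains an edge between $o$ and $o'$, and all clusters of $T_0\cup T_1$. The tree $Q$ contains $i$, $j$, $T_2$, and $P_k\cap\operatorname{De}_G(o)$ for each $k\in T_2\cup\{j\}$.

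(b) If $l\in T_0\cup T_1$ and $k\in T_2\cup\{j\}$, then $\sigma_{vu}=0$ for all $v\in P_l$ and $u\in P_k\setminus\operatorname{De}_G(o)$.

(c) Each cluster of $T_1\cup T_2$ is at distance greater than $\Delta$ from the other such clusters and from $P_o\cup P_{o'}\cup P_j$.

(d) Each $l\in T_1\cup T_2$ has an ancestor in $\mathcal P$ at distance greater than $\Delta$ from $P_l$. For some $l_0\in T_1$, every ancestor $v$ of $l_0$ in $\mathcal P$ satisfies $v\sim l$ in $\mathcal P$ for all $l\in T_1$.

See Appendix C for the construction. Put $T=T_0\cup T_1\cup T_2$. For $k\in T_2$, we *truncate* the cluster and its vectors to $\operatorname{De}_G(o)$. We leave the other clusters unchanged.

Call a pair of distinct nodes of $T$ *retained* unless both lie in $T_2$. By (b), truncation does not change $x_l^T\Sigma x_k$ for a retained pair. The retained equations therefore involve only coordinates in $\mathcal P$.

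Below, *many* means at least $Dd^{q+3}$. This bounds the number of nodes at most $q+3$ steps upstream of a cluster. For a truncated cluster of $T_2$, all such nodes in $\mathcal P$ lie in $Q$. Together with (c) and (d), these facts verify the hypotheses of Lemmas 2–4 in the next two proofs.

**Lemma 6.** Let $r\in\{0,1\}$. Suppose that vectors $y_t$ over $\Bbbk$, supported in the truncated clusters of $T$, satisfy

$$\langle y_l,\Gamma^re_k\rangle+\langle\Gamma^re_l,y_k\rangle=0 \tag{5}$$

for every retained pair. Then all $y_t$ vanish.

*Proof.* Apply Lemma 3 to the pairs $(y_l,\Gamma^re_l)$ in $T_1$ and $(\Gamma^re_k,-y_k)$ in $T_2$. Lemma 4 then gives a polynomial $B$, of degree at most $q+1$, with $y_l=B(\Gamma)e_l$ for many members of one family.

Put $B^*(z)=-z^{2r}B(1/z)$ and $g=q+2$. For these $l$ and any $k$ in the other family, repeated use of (3) turns (5) into

$$\big\langle\Gamma^ge_l,\ \Gamma^{g-r}\big(y_k-B^*(\Gamma)e_k\big)\big\rangle=0. \tag{6}$$

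Here $z^{g-r}B^*(z)$ is a polynomial of degree at most $q+3$. By Lemma 2, the second vector vanishes, so $y_k=B^*(\Gamma)e_k$. Lemma 4, with $A=z^{g-r}$, shows that $B^*$ is a polynomial. Thus $\deg B\le2r$.

Since $B^{**}=B$, we can repeat (6) in the opposite direction, and also from $T_2$ to $T_0$. After exchanging the names $B,B^*$ if needed, we obtain $y_l=B(\Gamma)e_l$ throughout $T_0\cup T_1$ and $y_k=B^*(\Gamma)e_k$ throughout $T_2$.

Now use (6) with $k=l_0$ and the other members of $T_1$. Property (d) and Lemma 2 give $(B-B^*)(\Gamma)e_{l_0}=0$. The vectors $e_{l_0},\Gamma e_{l_0},\Gamma^2e_{l_0}$ are independent because $l_0$ has a grandparent. Hence $B=B^*$.

For $r=0$, this gives $B=0$. For $r=1$, it gives $B=b(z^2-1)$, and

$$B(\Gamma)^T\bar\Sigma\Gamma+\Gamma^T\bar\Sigma B(\Gamma)=-b(\Gamma^T\Omega+\Omega\Gamma).$$

The equation for the adjacent pair $o,o'$ forces $b=0$. ∎

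### 4.2 Uniqueness

**Proposition 1.** Suppose that a candidate satisfies $x_k^T\Sigma x_l=\sigma_{kl}$ for all $k\ne l$, and $x_k^T\Sigma x_k<\sigma_{kk}$ for all $k$. Then $x_k=\pm\Lambda e_k$ on $\operatorname{An}(j)$, with one common sign.

*Proof.* Fix $i\in P_j$, apply Lemma 5, and truncate. Use the valuation associated with $\mathcal P$.

*Step 1: balancing valuations.* Let $v_t$ be the least valuation of an entry of $x_t$. For $l\in T_1$ and $k\in T_2$, we have $\nu(\sigma_{lk})=0$. Both columns are therefore nonzero, and $v_l+v_k\le0$.

Let $v,v'$ be the $m'$th smallest values in the two families. Suppose that $v+v'<0$. Take the $m'$ lowest columns in each family, and divide each by an entry of least valuation. Their reductions form two orthogonal families of nonzero vectors. This contradicts Lemma 3 with all $p'_t=0$.

Thus $v+v'=0$, and the $m'$ highest values in the two families equal $v$ and $-v$, respectively. Choose $\theta$ with $\nu(\theta)=v$. Put $x'_l=x_l/\theta$ on $T_0\cup T_1$, and $x'_k=\theta x_k$ on $T_2$.

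*Step 2: identifying many reductions.* Apply Lemmas 3 and 4 to the pairs $(\bar x'_t,e_t)$ in these upper halves. For many members of one half, $\bar x'_l=B(\Gamma)e_l$, where $B\ne0$ has degree $r\le q$.

Put $\widetilde B(z)=z^rB(1/z)$. For $k$ in the other half, (3) gives

$$\langle\Gamma^re_l,\ \widetilde B(\Gamma)\bar x'_k-\Gamma^re_k\rangle=0.$$

The second vector vanishes by Lemma 2. By Lemma 4, $\widetilde B$ divides $z^r$. Since $\widetilde B(0)\ne0$, it is constant. Consequently, for some $c\ne0$,

$$\bar x'_l=c\,\Gamma^re_l,\qquad \bar x'_k=c^{-1}\Gamma^re_k \tag{7}$$

for many $l\in T_1$ and many $k\in T_2$.

*Step 3: identifying all reductions.* Take any $l\in T_0\cup T_1$. Choose an integral $s\ne0$ such that $sx'_l$ is integral and $(\overline{sx'_l},\bar s)\ne0$. The equations with the columns $k$ in (7), together with (3) and Lemma 2, give

$$\overline{sx'_l}=\bar s\,c\,\Gamma^re_l.$$

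Hence $\bar s\ne0$, so $x'_l$ is integral and satisfies (7). The same argument covers all of $T_2$.

For $l\in T_1$, we have $\theta^2(x'_o)^T\Sigma x'_l=\sigma_{ol}$. The reduction of $(x'_o)^T\Sigma x'_l$ is $c^2\bar\sigma_{ol}\ne0$. Therefore $\nu(\theta)=0$ and $(\bar\theta c)^2=1$. After a common sign change, $\bar x_t=\Gamma^re_t$ throughout $T$.

The equation for $o,o'$ now says that the $(o,o')$ entry of $\sum_{t<r}(\Gamma^t)^T\Omega\Gamma^t$ vanishes. For $r\ge2$, this entry is a nonzero polynomial with positive coefficients. Thus $r\le1$.

*Step 4: returning to the real equations.* The truncated columns of $\Lambda^r$ also solve the retained equations. Their differences $y_t$ from $x_t$ have entries of positive valuation. If some difference is nonzero, subtract the two systems, divide by an entry of $(y_t)$ of least valuation, and reduce. The quadratic terms disappear, leaving a nonzero solution of (5). Lemma 6 rules this out.

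Hence $x_l=\Lambda^re_l$ exactly for $l\in T_1$. The strict diagonal inequality excludes $r=0$.

By Lemma 5(b), the restriction $w$ of $x_j-\Lambda e_j$ to $\operatorname{De}_G(o)$ satisfies $w^T\Sigma\Lambda e_l=0$ for all $l\in T_1$. Lemma 2 gives $w=0$. In particular, $(x_{ij},x_{jj})=\pm(\lambda_{ij},\lambda_{jj})$ before our sign change. Since $\lambda_{jj}\ne0$, the sign does not depend on $i$.

The argument applies to every ancestor of $j$. Adjacent columns have the same sign because their covariance is nonzero. ∎

### 4.3 The local Jacobian

For $S=S_L(j)$, define a linear map on families with $\operatorname{supp}y_k\subseteq\operatorname{pa}(k)$ by

$$\mathbf J_{j,L}(y_k)_{k\in S}=\big(y_k^T\Sigma\Lambda e_l+y_l^T\Sigma\Lambda e_k\big)_{k\ne l\in S}.$$

**Lemma 7.** In any network with generic weights, if $L\ge2d$, then a kernel vector of $\mathbf J_{j,L}$ that vanishes on $S_{2d}(j)$ is zero.

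*Proof.* Let $k\in S_L(j)\setminus S_{2d}(j)$. A shortest directed path from $k$ to $j$ contains at least $d$ nodes $l\in S_{2d}(j)\setminus\operatorname{pa}(k)$. For these nodes, $y_k^T\Sigma\Lambda e_l=0$. Apply Lemma 2 to this path together with the edges into $k$ from its parents off the path. It gives $y_k=0$. ∎

**Proposition 2.** If every ancestor of $j$ has infinitely many ancestors, then $\mathbf J_{j,L}$ is injective for all sufficiently large $L$.

*Proof.* For each $k\in S_{2d}(j)$ and $i\in\operatorname{pa}(k)$, apply Lemma 5 to the true columns, with $k$ in place of $j$. Take $L\ge2d$ so large that $S_L(j)$ contains all the resulting sets $T$.

A kernel vector, restricted to one such $T$ and truncated, must vanish. Otherwise normalization and reduction would contradict Lemma 6. The equations between $k$ and $T_1$ then give $y_{ik}=0$, by Lemmas 5(b) and 2. Lemma 7 completes the proof. ∎

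## 5 Learning results

Let $\widehat\Sigma$ be the empirical second-moment matrix. Conditionally on $\Lambda$, the coordinates of a snapshot have uniformly bounded sub-Gaussian norms. Bernstein's inequality [18, Chapter 2] gives

$$\mathbb P(|\hat\sigma_{ab}-\sigma_{ab}|>t\mid\Lambda)\le2e^{-cNt^2}\qquad(0<t\le1), \tag{8}$$

where $c=c(K,\rho)>0$. The *residual* of a family of columns is

$$\max_{k\ne l}|x_k^T\widehat\Sigma x_l-\hat\sigma_{kl}|.$$

### 5.1 Recovery of most parent sets

We screen covariances with thresholds that decrease as we move away from the target node. This lets us enlarge the search window without accumulating screening failures.

**Thresholds.** Put $\tau_0=1/(4dK^3)$. Given $\tau_s$, use (2) to choose $r_s\ge1$ so that $|\sigma_{ab}|\ge\tau_s/2$ forces an $r_s$-trek. Let $B_s$ be the ball around $j$ of radius $2(r_1+\dots+r_s)$.

Choose $0<\tau_{s+1}\le\tau_s/2$ so that, except with probability $\eta2^{-s-3}$, every $k\in B_s$ satisfies:

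- $|\lambda_{ik}|\ge\tau_{s+1}$ for all $i\in\operatorname{pa}(k)$;
- $|\sigma_{ku}|\ge2\tau_{s+1}$ whenever $k,u$ are joined by an $(r_s+1)$-trek.

There are finitely many types of balls of each radius. Lemma 1 therefore permits a choice depending only on $d,K,\rho,\eta,s$. Let $\mathcal E$ be the event that these inequalities hold for all $s$. Then $\mathbb P(\mathcal E^c)\le\eta/4$.

**The estimator at $j$.** Define

$$\widehat{\mathcal C}_s(k)=\{u:|\hat\sigma_{ku}|\ge\tau_s\},\qquad
W_0=\{j\},\qquad W_{s+1}=\bigcup_{k\in W_s}\widehat{\mathcal C}_{s+1}(k).$$

A family $(x_k)_{k\in W_R}$ is *admissible* if:

1. Each support has at most $d$ nodes, and each node lies in at most $d$ supports.
2. For each $k$, we have $\|x_k\|\le K$ and $x_k^T\widehat\Sigma x_k\le\hat\sigma_{kk}-1/(2K)$.
3. If $s\le R$, $k\in W_s$ and $x_{ik}\ne0$, then $|x_{ik}|\ge\tau_{s+1}$ and $\widehat{\mathcal C}_s(i)\subseteq\widehat{\mathcal C}_{s+1}(k)$.

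The admissible set is compact. Minimize the residual over it and return $x_j$. Return zero instead if some $\hat\sigma_{ii}<\tau_0$, if some $W_s$ with $s\le R+1$ exceeds the largest possible size of $B_s$, or if no admissible family exists.

Suppose that

$$\|\widehat\Sigma-\Sigma\|_{\max}\le\tau_{R+1}/2. \tag{9}$$

Then the windows are nested, and $W_s\subseteq B_s$ for $s\le R+1$. Admissible columns indexed by $W_s$ are supported in $W_{s+1}$.

On $\mathcal E$, we also have $S_s(j)\subseteq W_s$, and the true columns are admissible. For condition 3, note that an $r_s$-trek from $u$ to a parent of $k$ extends to an $(r_s+1)$-trek from $u$ to $k$.

Let $\delta$ be the largest covariance error within $B_{R+1}$. Comparison with the true columns shows that, on $\mathcal E$, every minimizer satisfies

$$|x_k^T\Sigma x_l-\sigma_{kl}|\le2(1+dK^2)\delta\qquad(k\ne l). \tag{10}$$

*Proof of Theorem 1.* Call the weights *bad* if $\mathcal E$ holds and some symmetric $\widehat\Sigma$ satisfying (9) has a minimizer with

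$$\operatorname{supp}x_j\ne\operatorname{pa}(j)\quad\text{or}\quad\min_\pm\|x_j\mp\Lambda e_j\|>R\delta.$$

The existence condition is semialgebraic, so this event is measurable. We claim that, for some $R$, its probability is at most $\eta/4$ in every model and at every $R$-deep node.

Otherwise, take counterexamples with $R\to\infty$ and pass to a coupled local limit. Every ancestor of $j$ in the limit has infinitely many ancestors. By the reverse Fatou lemma, infinitely many bad events occur with positive probability. Fix such an outcome for which the limiting weights are generic, and choose corresponding matrices $\widehat\Sigma$ and minimizers.

For $k\in S_s(j)$, the column $x_k$ is bounded and supported in $B_{s+1}$. Its nonzero entries have size at least $\tau_{s+1}$. Along a subsequence, every such column converges and eventually has the support of its limit.

The limits form a candidate. Indeed, suppose that $x_{ik}\ne0$ and $u\sim i$. Then $\sigma_{iu}\ne0$, so we can choose $s$ with $k\in S_s(j)$ and $\tau_s<|\sigma_{iu}|$. Admissibility eventually gives $|\hat\sigma_{ku}|\ge\tau_{s+1}$. Hence $\sigma_{ku}\ne0$ in the limit, and $u\sim k$.

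Since $\delta\to0$, equation (10) and condition 2 supply the remaining hypotheses of Proposition 1. After a common sign change, the limits are the true columns.

Choose $L$ from Proposition 2. For large $R$, all columns indexed by $S_L(j)$ have the correct supports. Their errors $y_k=x_k-\Lambda e_k$, computed in the finite models, tend to zero. By (10),

$$\|\mathbf J_{j,L}y\|\le C_1(\delta+\|y\|^2).$$

These Jacobians converge to an injective map. Thus $\|y\|\le C_2\delta$ for large $R$, with $C_2$ independent of $R$. This contradicts badness and proves the claim.

Fix this $R$. By (8), condition (9) fails with probability at most $\eta/4$ when $N\ge C\log n$. Since $B_{R+1}$ has bounded size, we also have $\delta\le C_3/\sqrt N$ except with probability $\eta/4$. Adding the four failure probabilities proves the statistical assertion.

Computing $\widehat\Sigma$ and all windows takes $O(Nn^2)$ operations. Each minimization is a semialgebraic problem of bounded size. Quantifier elimination and bisection find the support of its lexicographically first minimizer, and its entries to precision $N^{-1/2}$, in $O(\log N)$ operations. ∎

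### 5.2 Recovery of the whole graph

We start from one correctly estimated neighbourhood and proceed upstream. A local refinement at each step prevents errors from accumulating.

*Proof of Theorem 2.* We first choose a constant $L$ with two rank properties.

*First property: at every $L$-deep node $j$ of every network, $\mathbf J_{j,L}$ is injective for generic weights.* If this failed for arbitrarily large $L$, take a local limit. Proposition 2 gives a nonzero maximal minor at some radius $L_0\ge2d$. Each coefficient of its power series depends on a finite ball and continuously on finitely many variances. The minor is therefore nonzero in all sufficiently late networks of the sequence. Lemma 7 extends injectivity to every larger radius, a contradiction.

For the second property, choose $r$ so that $|\sigma_{ab}|\ge\tau/4$ forces an $r$-trek. Let $O_j$ be the set of nodes joined to $j$ by an $r$-trek. It has at most $b=d^{2r}$ elements and contains all nodes on these treks.

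*Second property: for every directed path $j\to l_1\to\dots\to l_L$, the matrix $(\Sigma\Lambda)_{O_j,\{l_1,\dots,l_L\}}$ generically has full row rank.* If $L\ge(b+1)^2$, the path has a run of $b$ consecutive nodes outside $O_j$. Let $o$ be its first node. In the graph formed by the treks and the path up to $o$, span the ancestors of $o$ by a tree directed towards $o$. Attach the remaining nodes and then the rest of the run. Lemma 2 applies to this hourglass.

Apply Lemma 1 to the sums of squares of maximal minors of these two types of matrices. Being $L$-deep is determined by a ball of radius $2L$, and only $O(n)$ matrices occur. There is therefore a constant $c\ge1$ such that, with probability at least $1-1/n$, all their smallest singular values are at least $\kappa=n^{-c}$. We may include in this event that all edge weights have absolute value at least $\kappa$.

Put $\delta=\kappa^{2L+7}$. For $N\ge n^C$, inequality (8) gives $\|\widehat\Sigma-\Sigma\|_{\max}\le\delta$ with probability tending to one.

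The *level* of a node is the length of its shortest directed path to node 1. Apply Theorem 1 with failure probability $\eta/(2d^L)$. With probability at least $1-\eta/2$, it gives all columns of level at most $L$, with correct supports and error at most $\delta$, up to signs. Align these signs along edges by comparing $x_k^T\widehat\Sigma x_l$ with $\hat\sigma_{kl}$. We may assume that the common sign is positive.

Suppose that all columns through level $t\ge L$ have correct supports and error at most $\delta/\kappa^2$. Their supports reveal each node $j$ of level $t+1$, together with a path from $j$ through $L$ known nodes. The set

$$\{v:|\hat\sigma_{vj}|\ge\tau/2\}$$

contains $\operatorname{pa}(j)$ and lies in $O_j$. On this support, solve the equations $x_j^T\widehat\Sigma x_l=\hat\sigma_{jl}$ along the path by least squares. The second rank property shows that the error grows by a factor $O(1/\kappa)$, which is at most $\kappa^{-2}$ for large $n$. Thresholding at $\kappa/2$ recovers the support.

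Perform this operation for $L+1$ successive levels. All errors remain at most $\delta\kappa^{-2L-4}=\kappa^3$.

For each $j$ of level $t+1$, now minimize the residual on $S_L(j)$. Keep the recovered supports, and keep each column within $\kappa^2$ of its current estimate. The truth is feasible, so the error $y$ satisfies

$$\kappa\|y\|\le C_1(\delta+\|y\|^2),\qquad \|y\|=O(\kappa^2).$$

Hence $\|y\|=O(\delta/\kappa)$. Computing the minimizer to precision $\delta$ restores the bound $\delta/\kappa^2$ at level $t+1$. By strong connectivity, the induction reaches every node. It solves polynomially many problems of bounded size. ∎

### 5.3 Lower bounds

*Proof of Theorem 3.* Throughout, the noise is standard Gaussian.

(a) Let $G$ be a uniformly random directed Hamiltonian cycle with all loops. Take weights uniform on $[1/4,1/3]$. Then $\|\Lambda\|\le2/3$ and $I\preceq\Sigma\preceq\frac95I$. The relative entropy of one snapshot from $\mathcal N(0,I)$ is at most $n$. Thus the mutual information between $G$ and the data is at most $Nn$.

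A fixed guess has at least $n/2$ correct parent sets with probability at most

$$p=2^n\lfloor n/2\rfloor!/(n-1)!=\exp\big(-(\tfrac12-o(1))n\log n\big).$$

By Fano's inequality for approximate recovery [7], any estimator achieves this with probability at most $(Nn+\log2)/\log(1/p)$. An estimator as in (a) achieves it with probability at least $1/2$, by Markov's inequality. Hence $N\ge(1/4-o(1))\log n$.

(b) Arrange $n/4$ hubs in a circle, with a triple of nodes between each two consecutive hubs. Each node of a triple receives an edge from the preceding hub and sends an edge to the next. These edges and the hub loops have central weight $\alpha=1/8$. Within a triple, the central matrix has one of two types:

$$\text{type A: }\alpha I_3,\qquad\text{type B: }\alpha\big(\tfrac23\mathbf 1\mathbf 1^T-I_3\big).$$

Choose the types independently and uniformly. Draw each edge weight uniformly within a small fixed $\beta\le1/100$ of its central value. The graph is strongly connected, and all weights are bounded away from zero. All absolute row and column sums of $\Lambda$ are at most $0.54$.

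Suppose that all weights incident to one triple are central. Then changing its type does not change $\Sigma$, whatever the other weights are. To see this, use an orthonormal basis consisting of the normalized sum and two contrasts. The sum has the same dynamics in both types. The contrasts are isolated AR(1) processes with coefficient $\alpha$ or $-\alpha$, so their stationary variances agree.

When all weights are central, $\Sigma$ therefore equals the covariance of the network with only type A triples. It is at least $\alpha^2$ on every possible edge. For sufficiently small $\beta$, the covariance condition of Theorem 2 holds with $\tau=\alpha^2/2$.

Call a triple *nearly central* if its at most 15 incident weights are within $n^{-1/16}$ of their central values. With probability tending to one, nearly central triples of both types exist. Choose one of each uniformly, and exchange their types and weights. This produces an exchangeable pair of models with different graphs.

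By (1), the map $\Lambda\mapsto\Sigma$ is Lipschitz in Frobenius norm on $\|\Lambda\|\le2/3$, uniformly in $n$. The two covariances thus differ by $O(n^{-1/16})$. Both dominate $I$, so the relative entropy between the two data laws is $O(Nn^{-1/8})=o(1)$. By Pinsker's inequality, the two probabilities of exact recovery sum to at most $1+o(1)$. Averaging gives the bound $1/2+o(1)$.

Finally, [11, Corollary 4.4] gives exact support recovery, with probability $1-O(1/n)$, from a Gaussian time series of length $O(\log n)$. It applies when the degrees and the induced norms $\|\Lambda\|_1,\|\Sigma\|,\|\Sigma^{-1}\|_1$ are bounded, while $1-\|\Lambda\|$, the variances and the absolute nonzero weights are bounded below. Here (1) gives $\|\Sigma-I\|_1<1/2$, so all these conditions hold. ∎

### 5.4 Summary

Under Assumption 1, the sample sizes are as follows. The lower bounds hold for the fixed constants of Theorem 3.

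| Target | Additional conditions | Sufficient | Necessary |
|---|---|---|---|
| Each parent set, with probability $1-\eta\ge3/4$ | The node is $R$-deep | $C\log n$ | $\frac15\log n$ |
| The whole graph | Strong connectivity and edge covariances bounded away from zero | $n^C$ | $n^{1/9}$ |

The proofs give no useful numerical value of $C$. They also leave open growing degrees, graphs in which a fixed proportion of nodes are sources, and removal of the covariance condition from Theorem 2.

## 6 Illustrations of ecological networks

**Example 1 (food webs).** Predation creates an edge in each direction, so a connected food web is strongly connected. All such webs on a given species list have the same maximal class. Nevertheless, under Assumption 1, Theorem 1 recovers most of a large web from logarithmically many independent sites. If the loops are positive, it also recovers the signs of these interactions, which distinguish predator from prey.

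**Example 2 (similar species).** A triple in Theorem 3(b) represents three species with nearly identical effects on, and responses to, the rest of the community. Snapshots can barely tell whether they interact with one another. Such triples are rare, but a large community of this form contains some. They prevent complete recovery at sample sizes that already reveal most of the network.

## Appendix A. Proof of Lemma 1

If $\|\Lambda^t\|\le K\rho^t$ for all $t$, expansion of the product gives

$$\|(\Lambda+E)^t\|\le K(\rho+K\|E\|)^t.$$

Consider complex perturbations $E$ supported on $G$, with entries of size at most $\beta_0=(1-\rho)/(2Kd)$. The series (1) converges uniformly over them. Thus $f(\Lambda+E)$ is bounded, analytic in any finite set of weights, and continuous under entrywise convergence of $E$. By Cauchy's estimates, derivatives of each fixed order are uniformly bounded within distance $\beta_0/2$. They are also continuous under local convergence.

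At every such $\Lambda$, some partial derivative of $f$, possibly of order zero, is nonzero. Otherwise $f(\Lambda+E)$ would vanish for all small finitely supported $E$, and hence for all small $E$. Choose $\Lambda'$ near $\Lambda$ at which a nonzero homogeneous component of $f$ does not vanish. The function $s\mapsto f(s\Lambda')$ is analytic on a disc of radius greater than one and vanishes near $1$. All its Taylor coefficients then vanish, a contradiction.

By compactness of the networks together with their weights, there is an integer $p$ with the following property. At every admissible $\Lambda$, some derivative of order at most $p$, in weights within distance $p$ of $j$, has absolute value at least $1/p$.

We finish with a standard sublevel argument; compare [4]. Suppose that $|f|<t$, with $t$ small. Follow a chain of successive derivatives from $f$ to the derivative just found, using thresholds $t,t^{1/4},t^{1/16},\dots$. For some derivative $g$, some weight $\lambda_e$, and some $u=t^{4^{-s}}$ with $s<p$, we get

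$$|g|<u,\qquad|\partial_eg|\ge u^{1/4}.$$

Fix the other weights. Divide $[-K,K]$ into intervals of length $cu^{1/4}$, with $c$ small. On any interval containing an admissible point of this event, the second-derivative bound gives $|\partial_eg|\ge u^{1/4}/2$. The event occupies length at most $4u^{3/4}$ there. Its total probability is therefore $O(u^{1/2})$. There are boundedly many choices of $g,e,s$, which proves the lemma. ∎

## Appendix B. Proof of Lemma 3

*Step 1: finding independent variables.* Order all pairs by their last nodes. Stop when $m_0=m+2D$ members of one family have appeared, and call these the *base*. More than $2Dm_0$ pairs of the other family come later. Their last nodes $b_k$ lie in $Q$ at depth at least $h$, because each either belongs to a support in $T_2$ or follows such a support.

Let $Z_k$ consist of the last $h$ nodes on the path from $o$ to $b_k$. No node of $Z_k$ is an ancestor of a node in an earlier support. Such a descendant would have depth at most that of $b_k$, and so lie within distance $2h$ of $b_k$.

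Start with the field generated over $\mathbb K$ by the non-loop weights, the loops at ancestors of the base supports, and the entries of the base pairs. Process the later pairs of the other family in order. For each, adjoin the loops not yet listed at ancestors of its support.

The base entries have transcendence degree at most $2Dm_0$. They can therefore reduce the total transcendence degree of these extensions by at most $2Dm_0$. At some step, the new loops are algebraically independent over the preceding field. Fix that pair $k$. Its new loops include all those on $Z_k$.

Along $Z_k$, the number of descendants in the support of pair $k$ is monotone and lies between $1$ and $D$. It is constant on some $2D$ consecutive nodes. Let $t_1,\dots,t_{2D}$ be their loops, and let $J\ne\emptyset$ be the support nodes that descend from them. Every node of $J$ descends from the end $b^*$ of this segment.

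Let $F$ be the preceding field with all the other new loops adjoined. The $t_s$ are algebraically independent over $F$.

*Step 2: a linear space of singular matrices.* For $c\in\Bbbk^{m_0}$, write $p_c=\sum_lc_lp_l$ and $p'_c=\sum_lc_lp'_l$, with sums over the base. Let $\mathcal C$ be the subspace on which

$$\langle p_c,e_i\rangle=\langle p'_c,e_i\rangle=0$$

for every support node $i\notin J$ of pair $k$. It is defined over $F$ and has codimension at most $2(D-|J|)$.

Let $a$ range over the ancestors of the base supports. For $i\in J$, iteration of (4) along $Q$ gives

$$\langle u_a,e_i\rangle=\pi_a\gamma_af_i(\lambda_a),\qquad
\pi_a=\prod_{s=1}^{2D}\frac1{1-\lambda_at_s},\qquad
f_i(z)=\prod_{b\in(b^*,i]}\frac{w_bz}{1-\lambda_bz}.$$

Here $w_b$ is the weight of the non-loop edge into $b$. The factor $\gamma_a$ lies in $F$ and is nonzero by Lemma 2(a).

The $f_i$ are linearly independent: in a linear combination, the deepest node other than $b^*$ contributes a pole that no other term has. Multiply the $f_i$ by their common denominator, and adjust the $\gamma_a$ accordingly. They become independent polynomials of degree at most $q$.

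For $y\in\Bbbk^J$, put $f_y=\sum_iy_if_i$. For any array $\xi=(\xi_a)$, define $\mathcal B_\xi:\Bbbk^J\times\Bbbk^J\to\mathcal C^*$ by

$$\mathcal B_\xi(y,y')(c)=\sum_a\xi_a\gamma_a\big(\hat p_c(a)f_y(\lambda_a)-\hat p'_c(a)f_{y'}(\lambda_a)\big).$$

The restriction of $(p_k,p'_k)$ to $J$ is a nonzero kernel vector of $\mathcal B_\pi$. Hence all minors of order $2|J|$ vanish at $\pi$. These minors are homogeneous polynomials in $\xi$, with coefficients in $F$ and degree at most $2D$.

Monomials $\pi^\alpha$ of a common degree at most $2D$ are linearly independent over $F$. Indeed, fix $\alpha$ and assign a different variable $t_s$ to each $a$ in its support. In that variable, extract the Laurent coefficient of $(1-\lambda_at_s)^{-\alpha_a}$. This leaves $\pi^\alpha$ nonzero. It annihilates $\pi^\beta$ unless $\beta\ge\alpha$ coordinatewise, which forces $\beta=\alpha$.

The minors therefore vanish identically, so every $\mathcal B_\xi$ has a nonzero kernel.

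*Step 3: extracting the relation.* We use the maximal-rank argument of Flanders [9]. Choose $\mathcal B_{\xi^0}$ of maximal rank and a nonzero kernel vector $(y,y')$. Every $\mathcal B_\xi$ sends this vector into the image of $\mathcal B_{\xi^0}$. Otherwise $\mathcal B_{\xi^0+t\xi}$ would have larger rank for some $t$.

Restrict $c\in\mathcal C$ further by requiring every functional in this image to vanish at $c$. The resulting subspace has codimension at most $2D$ in $\Bbbk^{m_0}$. Taking $\xi$ to be each coordinate vector shows that, on this subspace,

$$f_y(\Gamma)p_c=f_{y'}(\Gamma)p'_c.$$

Set $A=f_y$ and $A'=f_{y'}$. The vectors $A(\Gamma)p_l-A'(\Gamma)p'_l$ span a space of dimension at most $2D$. Their supports are disjoint, so at least $m_0-2D=m$ of them vanish.

If all $p'_t$ were zero, the same argument without $y'$ would give $A\ne0$ and $A(\Gamma)p_l=0$ for $m$ nonzero vectors. The loops at their last nodes would be $m>q$ distinct roots of $A$, which is impossible. ∎

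## Appendix C. Proof of Lemma 5

By König's lemma, every ancestor of $j$ is the endpoint of an infinite directed path, which we call a ray. Only finitely many clusters meet any finite set. We can therefore choose any finite number of nodes on a ray whose clusters are arbitrarily far from one another and from a prescribed finite set.

The candidate condition also holds for true parents. Thus

$$v\in P_l,\ u\sim v\quad\Longrightarrow\quad u\sim l. \tag{11}$$

In particular, $i\sim j$. On a ray ending at a common ancestor of $i$ and $j$, choose $2m'+2D$ nodes. Take their clusters at distance greater than $2\Delta$ from one another and from $P_j$. Let $U$ be the union of these clusters and $P_j$.

Among the common ancestors of the chosen nodes, take $a$ with the most descendants in $U$. By maximality, every $o\in\operatorname{An}(a)$ satisfies

$$\{u\in U:u\sim o\}=U\cap\operatorname{De}(o)=U\cap\operatorname{De}(a). \tag{12}$$

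We choose the centre in one of two ways.

*Case 1: every ancestor of $a$ is also a descendant of $a$.* Put $o=a$. Choose a child $o'\ne o$ that is also an ancestor of $o$, and choose a ray ending at $o$.

*Case 2: some ancestor of $a$ is not a descendant of $a$.* Choose an edge $o\to a'$ entering the strongly connected component of $a$ from outside. Then $\operatorname{An}(o)\cap\operatorname{De}(a')=\emptyset$. Choose a ray ending at $o$, and let $o'$ precede $o$ on it.

In both cases, at most $2D$ of the chosen clusters lie within distance $\Delta$ of $P_o\cup P_{o'}$. Discard them and retain $2m'$ nodes as $T_2$. Choose $T_1$ on the ray ending at $o$, sufficiently spread out to obtain (c). Equations (11) and (12) give (b). They also show that every node in a cluster of $T_0\cup T_1$ has a common ancestor with $o$.

In Case 1, all required nodes descend from $o$. Extend the edge $o\to o'$ to a finite tree directed away from $o$ that contains them. This gives (a). Property (d) holds with the distant ancestor $o$ and any $l_0\in T_1$.

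In Case 2, start with a final segment of the ray that contains $T_1$ and begins farther than $\Delta$ from all its clusters. For each node $v$ in a cluster of $T_0\cup T_1$, choose a directed path to $v$ that meets $\operatorname{An}(o)$ only at its first node. Extend the segment to a tree directed towards $o$ that contains these first nodes.

Next attach $o\to a'$ and a tree directed away from $a'$ that covers $U\cap\operatorname{De}(o)$. Finally, attach each remaining $v$ using the part of its chosen path after the last node already present. The result is an hourglass satisfying (a).

For (d), the distant ancestor is the start of the segment for $T_1$, and $o$ for $T_2$. Take $l_0$ to be the member of $T_1$ farthest upstream. Each of its ancestors is then an ancestor of every member of $T_1$. ∎
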